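# A Two-Observation Hardness Proof for Counting-Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fern [2005] showed that sequential inference is NP-complete when a transition is charged for each state variable it changes, even if single-state minimization (SSM) is efficient. We give a short proof by direct reduction from vertex cover. There are two observations, one charging for covered edges and the other for uncovered edges. SSM then has a closed form, while the best two-state sequence costs exactly the size of a minimum vertex cover. As usual, membership in NP assumes that costs can be evaluated in polynomial time. We also show that hardness holds for weighted Horn constraints and, separately, for star-structured atemporal costs.

## 1 Introduction

We study the problem of labeling an observation sequence with a cheapest sequence of states, where each state assigns values to many variables. If all state changes have the same price, dynamic programming reduces this problem to *single-state minimization (SSM)*, which asks for the best labeling by one unchanging state [Fern, 2005]. Theorem 1 of that paper marks the limit of this approach. In a *counting-transition model*, where the price is proportional to the number of variables changed, inference is NP-complete even when SSM is efficient.

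The original proof is sketched in [Fern, 2005], with details deferred to [Fern, 2004]. It starts from the hardness of Potts models on two-dimensional grids [Veksler, 1999] and strengthens that result to grids whose horizontal edges have equal weights. It then encodes grid columns as states and solves SSM by variable elimination.

Our proof needs no grids, gadgets or weight equalization, and its only outside ingredient is the NP-completeness of vertex cover. The idea is to use two observations whose costs add up to a constant. A single state can do no better than to suit the more frequent observation, so SSM is trivial. A state sequence can suit both observations, but doing so with few changes means finding a small vertex cover.

First, in Section 2, we recall the definitions. Section 3 gives the complete proof. Section 4, which that proof does not use, treats some restricted classes of models. Finally, Section 5 discusses earlier work, in particular a two-stage reduction of Fluschnik [2020] that is the closest relative of ours.

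## 2 Problem Setup

We use the notation of Fern [2005]. A *state* $s$ assigns values $s^{(1)},\ldots,s^{(n)}$ from a finite domain $D_s$ to $n$ state variables. An *o-sequence* $O_{1:T}=(o_1,\ldots,o_T)$ is a sequence over an observation space $\mathcal{X}$, and an *s-sequence* $S_{1:T}=(s_1,\ldots,s_T)$ is a sequence of states. We write $\delta(P)$ for the 0/1 indicator of a statement $P$.

**Counting-Transition Models.** A model $C$ consists of an *atemporal-cost* function $C_a$ and a number $K$. It assigns the cost

$$C(S_{1:T}|O_{1:T})=\sum_{1\le i\le T}C_a(s_i|o_i)+K\sum_{1<i\le T}\;\sum_{1\le j\le n}\delta\big(s_i^{(j)}\ne s_{i-1}^{(j)}\big). \tag{1}$$

Let $C^*(O_{1:T})$ be the minimum of (1) over all s-sequences. The *inference problem* takes $C$, $O_{1:T}$ and a bound $\tau$, and asks whether $C^*(O_{1:T})<\tau$.

We adopt the usual encoding conventions. The input lists the state variables and their domain, numbers are rational, and $C_a$ can be evaluated in time polynomial in the input size.

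**Efficient SSM.** The *SSM function* of a model is

$$\sigma(O_{1:T})=\min_s\sum_{1\le i\le T}C_a(s|o_i).$$

A model *allows efficient SSM* if $\sigma$ can be computed in time polynomial in $n$ and the size of the o-sequence. We meet this requirement uniformly. One algorithm will compute $\sigma$, together with a minimizing state, for every model that the reduction produces and every o-sequence over its observation space.

## 3 Inference for Counting-Transition Models

A set of vertices *covers* an edge if it contains at least one endpoint of that edge. Let $\mathrm{vc}(G)$ be the smallest size of a *vertex cover* of a graph $G$, i.e. of a set covering every edge. Given $G$ and an integer $k$, it is NP-complete to decide whether $\mathrm{vc}(G)\le k$ [Karp, 1972].

The first sentence below is Fern's theorem. The second records what our proof adds.

**Theorem 1.** *The inference problem for counting-transition models is NP-complete, even for models that allow efficient SSM. Hardness already holds with binary state variables, $K=1$, $|\mathcal{X}|=2$ and $T=2$.*

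**Proof:** The problem is in NP, since we can guess an s-sequence and evaluate (1).

For hardness, let $G=(V,E)$ be a graph with $m$ edges. Use one binary variable per vertex, so that a state is a set $s\subseteq V$, and let $c(s)$ be the number of edges that $s$ covers. Take $K=1$, $\mathcal{X}=\{\alpha,\beta\}$ and

$$C_a(s|\alpha)=c(s),\qquad C_a(s|\beta)=m-c(s). \tag{2}$$

*SSM is efficient.* Suppose an o-sequence contains $p$ copies of $\alpha$ and $q$ copies of $\beta$. A single state pays $p$ for each edge it covers and $q$ for each other edge. Hence $\sigma=m\cdot\min(p,q)$, attained by $s=V$ or by $s=\emptyset$.

*Inference computes $\mathrm{vc}(G)$.* On $O=(\alpha,\beta)$, the s-sequence $(s_1,s_2)$ costs

$$c(s_1)+\big(m-c(s_2)\big)+|s_1\triangle s_2|, \tag{3}$$

where $\triangle$ is symmetric difference. If $W$ is a vertex cover, then $(\emptyset,W)$ costs $|W|$.

Conversely, given $(s_1,s_2)$, take the set $s_1\triangle s_2$ and add one endpoint of each edge that $s_1$ covers or $s_2$ fails to cover. The resulting set has size at most (3). It is a vertex cover, because every remaining edge has an endpoint in $s_2$ and none in $s_1$.

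Thus $C^*(O)=\mathrm{vc}(G)$, and $\mathrm{vc}(G)\le k$ holds exactly when $C^*(O)<k+1$. The instance $(C,O,k+1)$ is constructed in polynomial time. □

**Example 1.** *Let $G$ be the triangle on $\{1,2,3\}$ and let $O=(\alpha,\beta)$. Every constant s-sequence costs 3, so SSM on $O$ cannot tell the states apart. The s-sequence $(\emptyset,\{1,2\})$ has no atemporal cost and changes two variables, which attains $C^*(O)=\mathrm{vc}(G)=2$.*

Two time steps are the fewest possible, since inference with $T=1$ is itself an SSM computation. The proof also gives the consequence for which the theorem was intended. Unless P=NP, no polynomial-time algorithm solves inference using an SSM oracle for the input model, because for the models (2) we can answer every oracle query ourselves.

## 4 Extending to Restricted Models

The proof of Fern's theorem is now complete. Here we check that hardness does not depend on a convenient choice of parameters or on an unusual representation of $C_a$.

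**Other Parameters.** Theorem 1 holds for every fixed rational $K>0$, since multiplying (2) by $K$ scales all costs equally. It also holds for every fixed domain with at least two values. Name two of the values 0 and 1, and apply (2) to the set of nonzero variables of a state. The SSM function is unchanged. The number of changed variables is at least the size of the symmetric difference of the two sets, with equality for 0/1 states, so $C^*$ is also unchanged.

**Horn Constraints.** Fern [2005, Section 5] represents $C_a(s|o)$ as the total weight of violated Horn constraints, with non-negative weights. The body of a constraint is a conjunction of state variables and observation tests, and its head is a state variable or **false**.

The model (2) has this form. Let the state variable $y_v$ be true when $v\notin s$, and let $\alpha$ and $\beta$ also denote the tests for the two observations. For each edge, order its endpoints as $u,v$ and include three constraints of weight 1:

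$$\alpha\rightarrow y_u,\qquad \alpha\wedge y_u\rightarrow y_v,\qquad \beta\wedge y_u\wedge y_v\rightarrow\mathbf{false}.$$

Duplicate constraints are merged by adding their weights. Under $\alpha$, a covered edge violates exactly one of its three constraints and an uncovered edge violates none. Under $\beta$ the reverse holds. So Theorem 1 holds for weighted Horn constraints that each mention at most two state variables.

**Variable Elimination.** In the original proof, SSM is efficient because of the way the variables within a state interact. The theorem does not ask for this, but a second short reduction provides it.

The *star model* on $n$ binary variables has a hub variable $h$ and $n-1$ leaf variables $x_e$. An observation is a pair $(A,B)$ of sets of leaf indices. We take $K=1$ and

$$C_a(s|(A,B))=\sum_{e\in A}\delta(x_e\ne h)+\sum_{e\in B}\delta(x_e=h).$$

This model depends only on $n$, and each term joins one leaf to the hub.

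Let $\mathrm{mc}(G)$ be the largest number of edges whose endpoints receive different colors in a 2-coloring of the vertices of $G$. Given an unweighted graph $G$ and an integer $k$, it is NP-complete to decide whether $\mathrm{mc}(G)\ge k$ [Garey *et al.*, 1976].

**Theorem 2.** *Star models allow efficient SSM by variable elimination. Their inference problem, with $T$ part of the input, is NP-complete.*

**Proof:** Given an o-sequence, suppose $e$ lies in $p_e$ of its sets $A$ and $q_e$ of its sets $B$. Minimizing over $x_e$ leaves $\min(p_e,q_e)$ for either value of $h$, so $\sigma=\sum_e\min(p_e,q_e)$. Membership in NP is as before.

For hardness, let $G$ have vertices $1,\ldots,T$ and edge set $E$, with edges written as $(u,v)$ where $u<v$. Let $F$ consist of $E$ and $T-1$ additional edges $(i-1,i)$ for $1<i\le T$, keeping parallel edges distinct. Use one leaf for each $e\in F$. Set $o_i=(A_i,B_i)$, where $A_i$ and $B_i$ contain the edges of $F$ whose first and second endpoint, respectively, is $i$.

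Fix the hub values $h_1,\ldots,h_T$. The leaves can then be optimized independently. Writing $x_{e,i}$ for the value of $x_e$ at time $i$, the leaf $e=(u,v)$ contributes

$$\delta(x_{e,u}\ne h_u)+\delta(x_{e,v}=h_v)+\sum_{1<i\le T}\delta(x_{e,i}\ne x_{e,i-1}).$$

This is zero only if $h_u=x_{e,u}=x_{e,v}\ne h_v$. It is therefore at least $\delta(h_u=h_v)$, and holding $x_e$ constant at $h_u$ attains that bound.

Each additional edge $(i-1,i)$ thus contributes $\delta(h_{i-1}=h_i)$. Together with the hub's own transition cost $\delta(h_{i-1}\ne h_i)$, this makes exactly 1. Hence

$$C^*(O_{1:T})=T-1+\min_{h_1,\ldots,h_T}\sum_{(u,v)\in E}\delta(h_u=h_v)=T-1+|E|-\mathrm{mc}(G).$$

So $\mathrm{mc}(G)\ge k$ exactly when $C^*(O_{1:T})<T+|E|-k$. The construction takes polynomial time. □

## 5 Related Work

The model, the SSM problem and the NP-completeness theorem are due to Fern [2004; 2005]. Our description of the original proof follows the sketch in the 2005 paper, and we know of no other earlier proof of the theorem. That argument also establishes an intermediate hardness result for grid Potts models, which we neither use nor reprove.

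Optimization with a price on changes between consecutive solutions has since been studied as *multistage optimization* [Gupta *et al.*, 2014]. Closest to Section 3 is the proof by Fluschnik [2020, Theorem 3.1] that multistage 2-SAT is NP-hard with two stages. The first stage forces every variable to be false, and the second can require a vertex cover. The idea of measuring a cover by its distance from the empty state is therefore not new. Behrisch *et al.* [2016] study the underlying nearest-solution problem in general.

Fluschnik's problem has hard constraints, and SSM is not considered there. The difference matters because SSM must return an optimum even when no state satisfies all stages. If each clause of that reduction is given a unit penalty, SSM on the two stages is $\min_s\big(|s|+m-c(s)\big)=\mathrm{vc}(G)$, which is NP-hard. One repair is to charge a flat penalty for violating a whole stage, but each cost is then a single term on all the variables. The complementary costs (2) make SSM trivial while keeping unit-weight terms on pairs of variables.

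Closest to Theorem 2 are the reductions from the minimization form of max-cut to multistage 2-coloring by Fluschnik and Kunz [2021, Theorem 7] and Adamson *et al.* [2025, Theorem 1]. They too introduce variables for each edge and pay one unit for each uncut edge. In their instances, the constraints of the two stages together encode the input graph. In the star model, the interactions form a tree even after all observations are combined, which keeps SSM efficient.
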